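\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,float}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Id}{\mathrm{Id}}
\allowdisplaybreaks

\begin{document}
\title{Sharp local rates of monotone $m$-step inertial Bregman alternating proximal gradient algorithms along curved ravines}
\author{Claude}
\date{Autonomous unpublished manuscript}
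\maketitle

\noindent{\bf Abstract.}
We determine how the number $m$ of inertial steps affects the local rate of Bregman alternating proximal gradient descent when an extrapolated point is accepted only if it does not increase the objective. We consider partly smooth problems near a degenerate local minimizer, where the objective grows with exact order $p\ge4$ along a smooth ravine. Put $q=2m+1$ if the problem is smooth or its active manifold is affine. Put $q=m\ge2$ if the active manifold is arbitrary, the objective is Lipschitz and the ravine is a curve. With a sufficiently large fixed number of sweeps per iteration, explicit bounded coefficients give the function value rate $O(k^{-pq/(p-q-1)})$ for $p>q+1$ and $O(e^{-c\sqrt k})$ for $p\le q+1$. In the latter range a variant converges linearly if the ravine is a curve. The polynomial rates are optimal: no bounded coefficients improve them on a ravine curve with $m+1$ independent derivatives which, in the second setting, coincides with the active manifold. In particular, for every $m$ there is a polynomial on which $m+1$ inertial steps give local linear convergence, while $m$ steps with bounded coefficients do not.

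\medskip
\noindent{\bf Key words}: Multi-step inertia; Nonconvex and nonsmooth optimization; Monotone extrapolation; Bregman distance; Ravine; Lower bounds.

\section{Introduction}

We study the problem
\begin{equation}\label{MP}
\min_{x\in\R^{n_1},\,y\in\R^{n_2}}L(x,y)=f(x)+Q(x,y)+g(y),
\end{equation}
in which $f$ and $g$ are smooth, $Q$ is proper and lower semicontinuous, and none of the three needs to be convex. We write $z=(x,y)$.

Two standard methods for \eqref{MP} are proximal alternating minimization \cite{ABRS} and its linearized form PALM \cite{BST}. The alternating structure-adapted proximal gradient (ASAP) method of Nikolova and Tan \cite{NT} keeps the coupling exact and linearizes $f$ and $g$. Written with Bregman distances, one \emph{sweep} sends $\hat z=(\hat x,\hat y)$ to $T\hat z=(x^+,y^+)$, where
\begin{equation}\label{sweep}
\begin{cases}
x^+\in\arg\min_x\{Q(x,\hat y)+\langle\nabla f(\hat x),x\rangle+D_{\phi_1}(x,\hat x)\},\\
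y^+\in\arg\min_y\{Q(x^+,y)+\langle\nabla g(\hat y),y\rangle+D_{\phi_2}(y,\hat y)\}.
\end{cases}
\end{equation}
Rates for such methods are derived from the Kurdyka--{\L}ojasiewicz (K{\L}) inequality, following Attouch and Bolte \cite{AB}. A desingularizing function $Ct^\theta$ yields linear convergence for $\theta\ge1/2$, and
\begin{equation}\label{classical}
L(z_k)-L^*=O\big(k^{-1/(1-2\theta)}\big)\qquad\text{for }\theta<1/2 .
\end{equation}

Inertia, which goes back to Polyak \cite{P}, is the usual remedy for slow convergence. In nonconvex problems it is often combined with a test that keeps the objective monotone, as in Li et al.\ \cite{LZLV}. With $m$ inertial steps the resulting scheme is
\begin{equation}\label{scheme}
\begin{cases}
u_k=z_k+\sum_{j=1}^m\alpha_{k,j}(z_{k-j+1}-z_{k-j}),\\
\hat z_k=u_k\ \text{ if }L(u_k)\le L(z_k),\qquad \hat z_k=z_k\ \text{ otherwise},\\
z_{k+1}=T\hat z_k .
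\end{cases}
\end{equation}
For $m=1$ and Euclidean distances this is the aASAP method of Yang and Xu \cite{YX}. For $m=2$ it is the TiBASAP method of Guo and Zhao \cite{GZ}. They proved convergence for nonnegative coefficients whose upper bounds have sum less than one, and in their experiments two steps clearly outperform one. Their rate, however, is still \eqref{classical}, which holds with no inertia at all.

The same gap appears for other multi-step methods. Liang, Fadili and Peyr\'e \cite{LFP} allowed negative coefficients in a multi-step forward--backward method and found that a second step can improve the linear convergence factor at nondegenerate minimizers. At degenerate minimizers, the rate obtained for that method by Johnstone and Moulin \cite{JM} is again \eqref{classical}. Poon and Liang \cite{PL} related the success of extrapolation to the shape of the linearized trajectory. Bareilles and Iutzeler \cite{BI} observed that inertia can push the iterates off a curved active manifold. These works leave open whether an additional inertial step can change the \emph{order} of convergence, and by how much.

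Near a degenerate minimizer, the iterates move slowly along a ravine. Extrapolating through two points of a ravine is the idea of Gelfand and Tsetlin \cite{GT}. Davis, Drusvyatskiy and Jiang \cite{DDJ} developed a theory of ravines for smooth functions; see also \cite{DD}. Under power growth along the ravine they obtained nearly linear convergence by inserting long Polyak steps, which leave the ravine and are not subject to a monotonicity test. Our growth assumption is modeled on theirs.

In this paper we answer the question for partly smooth problems with growth of exact order $p\ge4$ along a ravine (Assumptions \ref{A1} and \ref{A2}). Here \eqref{classical} holds with $\theta=1/p$. We allow a fixed number $r$ of sweeps per iteration and show that, for $r$ large enough, the best local rate that bounded coefficients can guarantee is
\begin{equation}\label{new}
L(z_k)-L^*=O\big(k^{-q/(1-(q+1)\theta)}\big)\qquad\text{for }\theta<\frac1{q+1}.
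\end{equation}
The number $q$ equals $2m+1$ if the problem is smooth or has an affine active manifold. It equals $m$ for Lipschitz objectives with an arbitrary active manifold and a one-dimensional ravine. The results are as follows.
\begin{itemize}
\item For $q\ge2$, an explicit coefficient rule attains \eqref{new}, and gives the rate $e^{-c\sqrt k}$ when $\theta\ge1/(q+1)$. It uses neither $p$ nor $L^*$ (Theorem \ref{thm1}).
\item If the ravine is a curve and $\theta\ge1/(q+1)$, a variant that uses $p$ converges linearly (Theorem \ref{thm2}).
\item The bound \eqref{new} is sharp on \emph{every} problem whose ravine is a curve with $m+1$ independent derivatives and, for $q=m$, coincides with the active manifold. This holds from starting points near the floor of the ravine, for every $r$ and all bounded coefficients, even if they are chosen with full knowledge of $L$. Moreover, on one-dimensional ravines the coefficients covered by the theory of \cite{GZ} cannot improve \eqref{classical} (Theorem \ref{thm3}).
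\end{itemize}
For instance, on $x^6+(y-x^2)^2$ with suitable kernels and $r=1$, the order is $k^{-3/2}$ without inertia, the best order with one step is $k^{-9}$, and two steps give linear convergence. To our knowledge, no strict hierarchy of this kind was known. The lower bounds concern monotone inertial schemes, not all first-order methods.

Our coefficients come from polynomial extrapolation. Polynomial predictors followed by a few correcting steps are classical in numerical continuation \cite{AG} and in projective integration \cite{GK}. What is added here is a control of the order and step length that passes the monotonicity test, together with the rates and the matching lower bounds.

Section \ref{s2} collects the tools. Section \ref{s3} states the algorithms and proves the upper and lower bounds. Section \ref{s4} works out two families of examples, and Section \ref{s5} concludes.

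\section{Preliminaries}\label{s2}

Smooth means $C^\infty$, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the problem and on fixed parameters such as $m$ and $r$. We write $X\asymp Y$ if $cY\le X\le CY$. Manifolds are embedded and are considered only near the point under discussion.

\subsection{Bregman distance and active manifolds}

For a differentiable function $\phi$ let $D_\phi(x,\hat x)=\phi(x)-\phi(\hat x)-\langle\nabla\phi(\hat x),x-\hat x\rangle$. If $\phi$ is strongly convex, then $D_\phi(x,\hat x)\ge c\|x-\hat x\|^2$.

We use the following form of partial smoothness \cite{L} with strict complementarity.

\begin{definition}
A smooth manifold $\A\ni\bar x$ is an \emph{active manifold} of a proper function $\Phi$ at $\bar x$ if, near $\bar x$, the restriction $\Phi|_\A$ is finite and smooth, $\Phi$ is bounded on its domain, and
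\[
\Phi(x)\ge\Phi(\pi x)+c\dist(x,\A),
\]
where $\pi$ is the nearest point projection onto $\A$.
\end{definition}

For a smooth function one takes the whole space. For a smooth function plus an $\ell_1$ penalty or a polyhedral constraint, strict complementarity provides an affine active manifold.

\subsection{Center manifolds}

\begin{lemma}[Center manifold theorem {\cite[Theorem 2.1]{MM}}]\label{CM}
Let $T$ be a smooth map near $0\in\R^n$, not necessarily invertible, with $T(0)=0$ and with $T'(0)$ of spectral radius one. Let $K$ be the generalized eigenspace of the eigenvalues of modulus one. For every finite $\nu\ge1$ there is a $C^\nu$ manifold $M\ni0$ with tangent space $K$ at $0$ such that $Tz\in M$ for all $z\in M$ near $0$.
\end{lemma}

\subsection{Polynomial extrapolation}

\begin{definition}
Let $a$ be a unit vector and $h>0$. The points $z_{k-m},\dots,z_k$ are \emph{$(a,h)$-spaced} if
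\[
\langle a,z_{l+1}-z_l\rangle\ge2^{-m-1}h,\qquad\|z_{l+1}-z_l\|\le8h\qquad(k-m\le l<k).
\]
In this case put $t_l=\langle a,z_l\rangle$. The \emph{extrapolation of order} $j\in\{1,\dots,m\}$ is
\begin{equation}\label{extra}
u_k=\sum_{l=0}^j\lambda_lz_{k-l},\qquad
\lambda_l=\prod_{0\le i\le j,\ i\ne l}\frac{t_k+h-t_{k-i}}{t_{k-l}-t_{k-i}} .
\end{equation}
\end{definition}

Thus $u_k$ is the value at $t_k+h$ of the polynomial that interpolates the pairs $(t_{k-l},z_{k-l})$. Each numerator is at most $(8m+1)h$, so
\begin{equation}\label{Lambda}
\sum_l\lambda_l=1,\qquad\sum_l|\lambda_l|\le\Lambda:=(m+1)\big(2^{m+1}(8m+1)\big)^m,\qquad\|u_k-z_k\|\le8m\Lambda h .
\end{equation}

\begin{lemma}\label{newton}
Let $\gamma$ be a $C^{j+1}$ curve defined on an interval.

{\rm(i)} If $\Pi$ is the polynomial of degree at most $j$ that interpolates $\gamma$ at $t_0,\dots,t_j$, then $\|\gamma(t)-\Pi(t)\|\le\sup\|\gamma^{(j+1)}\|\prod_l|t-t_l|$.

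{\rm(ii)} If $\gamma'(0),\dots,\gamma^{(j+1)}(0)$ are linearly independent, then for all $t,t_0,\dots,t_j$ near $0$, not necessarily distinct,
\[
\dist\big(\gamma(t),\operatorname{aff}\{\gamma(t_0),\dots,\gamma(t_j)\}\big)\ge c\prod_{l=0}^j|t-t_l| .
\]
\end{lemma}

\begin{proof}
Newton's formula, with repeated nodes allowed, reads
\[
\gamma(t)=\Pi(t)+\gamma[t_0,\dots,t_j,t]\prod_l(t-t_l).
\]
A divided difference of order $i$ is an average of $\gamma^{(i)}/i!$ over the convex hull of its nodes. This proves (i). For (ii), the affine space $\gamma(t_0)+\operatorname{span}\{\gamma[t_0,t_1],\dots,\gamma[t_0,\dots,t_j]\}$ contains $\Pi(t)$ and every $\gamma(t_l)$. The divided differences are close to the independent vectors $\gamma^{(i)}(0)/i!$. Hence $\gamma[t_0,\dots,t_j,t]$ has distance at least $c$ from that span.
\end{proof}

\section{Algorithm and convergence analysis}\label{s3}

\begin{Assumption}\label{A1}
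(i) $L$ is bounded below and $Q(x,y)=Q_0(x,y)+Q_1(x)+Q_2(y)$, with $Q_1,Q_2$ proper and lower semicontinuous. The functions $f,g,Q_0,\phi_1,\phi_2$ are smooth, and $\psi_1=\phi_1-f$ and $\psi_2=\phi_2-g$ are strongly convex.

(ii) $z^*=(x^*,y^*)$ is a local minimizer of $L$ with value $L^*$, and it is the only outcome of \eqref{sweep} for $\hat z=z^*$.

(iii) $L(\cdot,y^*)$ has an active manifold $\A_1$ at $x^*$, and $L(x^*,\cdot)$ has an active manifold $\A_2$ at $y^*$.
\end{Assumption}

Under (i), condition (ii) holds at every global minimizer. Put $\A=\A_1\times\A_2$. Let $\grad L$ be the gradient of $L|_\A$, let $H\succeq0$ be the Hessian of $L|_\A$ at $z^*$, and put $K=\ker H$ and $d=\dim K$.

\begin{Assumption}\label{A2}
There are an even integer $p\ge4$ and smooth manifolds $Z\subset R\subset\A$ through $z^*$, with $\dim Z<\dim R=d$, such that near $z^*$
\[
L(z)-L^*\ge c\dist(z,Z)^p\ \text{ for all }z,\qquad L(z)-L^*\le C\dist(z,Z)^p\ \text{ for }z\in R .
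\]
We call $R$ the \emph{ravine}.
\end{Assumption}

\begin{remark}
By the Morse lemma with parameters, $L|_\A=L^*+G_0(\xi)+\|w\|^2$ in suitable coordinates $(\xi,w)$ with $\xi\in\R^d$. Let $d\ge1$. Assumption \ref{A2} holds with $Z=\{z^*\}$ and $R=\{w=0\}$ whenever the first nonzero Taylor term of $G_0$ is a positive definite form. This covers every strict minimizer with $d=1$ at which $\A$ and $L|_\A$ are analytic. It also covers, for any $d\ge1$, every minimizer with $L(z)-L^*\ge c\|z-z^*\|^4$.
\end{remark}

The upper bounds treat two cases, and in both $q+1=s(m+1)$.
\begin{itemize}
\item[(A)] $\A$ is affine and $m\ge1$. Then $s=2$ and $q=2m+1$.
\item[(B)] $L$ is Lipschitz near $z^*$, $d=1$ and $m\ge2$. Then $s=1$ and $q=m$.
\end{itemize}

\subsection{The proposed algorithms}

\begin{algorithm}[H]
\caption{Monotone $m$-step inertial Bregman ASAP}\label{alg1}
Take $z_0\in\dom L$ and integers $m,r\ge1$. Put $z_{-1}=\dots=z_{-m}=z_0$. For $k=0,1,\dots$:
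\begin{enumerate}
\item Choose real numbers $\alpha_{k,j}$ and put $u_k=z_k+\sum_{j=1}^m\alpha_{k,j}(z_{k-j+1}-z_{k-j})$.
\item If $L(u_k)\le L(z_k)$, \emph{accept} $u_k$ and put $\hat z_k=u_k$. Otherwise \emph{reject} it and put $\hat z_k=z_k$.
\item Obtain $z_{k+1}$ from $\hat z_k$ by $r$ sweeps \eqref{sweep}.
\end{enumerate}
\end{algorithm}

For $r=1$ this is \eqref{scheme}. The next two algorithms are rules for choosing $u_k$ in Algorithm \ref{alg1}. In both, $z_k$ denotes the current iterate.

\begin{algorithm}[H]
\caption{Coefficients by polynomial extrapolation}\label{alg2}
Repeat the following cycle.
\begin{enumerate}
\item {\bf Descent phase.} Perform iterations with $u_k=z_k$. Stop at the first $N\ge m+1$ such that the $N$-th of them has length at least $2^{-N}$. Put
\[
\epsilon=\|z_k-z_{k-1}\|,\qquad a=(z_k-z_{k-1})/\epsilon,\qquad h=\epsilon .
\]
\item {\bf Inertial phase.} Repeat (a)--(c) $2N$ times, unless the phase ends earlier.
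\begin{enumerate}
\item If $z_{k-m},\dots,z_k$ are not $(a,h)$-spaced, end the phase.
\item In case (A) let $j$ be the largest integer in $\{1,\dots,m\}$ with $h^j\ge\epsilon$. In case (B) let $j=m$. Perform one iteration with $u_k$ given by \eqref{extra}. If $u_k$ is rejected, end the phase.
\item Replace $h$ by $\min\{2h,\ h+\epsilon^{1/q}/N\}$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{algorithm}[H]
\caption{Adaptive step length for a one-dimensional ravine}\label{alg3}
Take $\rho>0$ and $\omega=2^{-1/(m+1)^2}$. Run Algorithm \ref{alg2} with $j=m$ and with no limit on the length of the inertial phase. In place of step (c), after the iteration with trial point $u_k$,
\[
\text{replace $h$ by $2h$ if }h^p\le\rho\big(L(z_k)-L(u_k)\big),\qquad\text{and by $\omega h$ otherwise.}
\]
\end{algorithm}

\begin{remark}
Formula \eqref{extra} corresponds to $\alpha_{k,i}=-\sum_{l\ge i}\lambda_l$, so $|\alpha_{k,i}|\le\Lambda$ throughout. For $j=2$ and nodes with equal spacing $h$, the coefficients are $(2,-1)$. An iteration costs $r$ sweeps and at most two function values, and it requires no knowledge of the ravine.
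\end{remark}

\subsection{The sweep near the minimizer}

From now on we translate so that $z^*=0$ and $L^*=0$.

\begin{lemma}\label{Lsweep}
Suppose that Assumption \ref{A1} holds. There is a smooth map $T$ near $0$, with values in $\A$ and $T(0)=0$, such that $Tz$ is the only outcome of \eqref{sweep} for every $z\in\dom L$ near $0$. For each $r\ge1$ the map $S=T^r$ satisfies, near $0$,
\begin{align}
L(z)-L(Sz)&\ge c\big(\|Sz-z\|^2+\dist(z,\A)\big)&&(z\in\dom L),\label{dec1}\\
L(z)-L(Sz)&\ge c\|\grad L(z)\|^2&&(z\in\A).\label{dec2}
\end{align}
The powers of $J=T'(0)$ converge to a projection $P$ onto $K$, and the spectral radius $\sigma$ of $J-P$ is less than one.
\end{lemma}

\begin{proof}
Up to terms independent of $x$, the first subproblem minimizes
\[
\Phi(x)=L(x,\hat y)-Q_2(\hat y)+D_{\psi_1}(x,\hat x).
\]
Let $\hat z\to0$ in $\dom L$. Since $L$ is bounded below and $Q_2(\hat y)$ is bounded, the inequality $\Phi(x^+)\le\Phi(0)$ keeps $x^+$ bounded. By lower semicontinuity, each cluster point of $x^+$ solves the subproblem for $\hat z=0$. Hence $x^+\to0$.

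The function $\Phi$ is the sum of $L(\cdot,0)$ and a smooth function of $(x,\hat z)$ whose $x$-gradient vanishes at the origin. Therefore, for $x$ and $\hat z$ near $0$,
\begin{equation}\label{sharp}
\Phi(x)\ge\Phi(\pi_1x)+c\dist(x,\A_1),
\end{equation}
where $\pi_1$ is the projection onto $\A_1$. In particular $x^+\in\A_1$. For $\hat z=0$, the Hessian of $\Phi|_{\A_1}$ at $0$ is positive definite, because $0$ is a local minimizer of $L(\cdot,0)$ and $\psi_1$ is strongly convex. By the implicit function theorem, $x^+$ is unique and is given by a smooth function of $\hat z$. The same argument applies to $y^+$ as a function of $(x^+,\hat y)$. This defines $T$.

From $\Phi(x^+)\le\Phi(\pi_1\hat x)$ and \eqref{sharp} at $x=\hat x$ we get
\[
L(x^+,\hat y)+D_{\psi_1}(x^+,\hat x)\le L(\hat z)-c\dist(\hat x,\A_1).
\]
Adding the analogous inequality for $y^+$ gives \eqref{dec1} for $r=1$. The optimality conditions on $\A_1$ and $\A_2$ give $\|\grad L(Tz)\|\le C\|Tz-z\|$. Since $\grad L$ is Lipschitz on $\A$, also $\|\grad L(z)\|\le C\|Tz-z\|$ for $z\in\A$, which gives \eqref{dec2} for $r=1$. Summing over $r$ sweeps proves both inequalities in general.

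The range of $J$ lies in the tangent space of $\A$ at $0$. Let $w$ be a tangent vector. Expanding \eqref{dec1} and \eqref{dec2} with $r=1$ to second order along a curve in $\A$ with velocity $w$, we obtain
\[
\langle Hw,w\rangle-\langle HJw,Jw\rangle\ge c\big(\|Jw-w\|^2+\|Hw\|^2\big).
\]
Thus $J=\Id$ on $K$. Since $\|Hw\|^2\ge c\langle Hw,w\rangle$, the sequence $\langle HJ^kw,J^kw\rangle$ decays geometrically, and so does $\|J^{k+1}w-J^kw\|$. Hence $J^k$ converges to a projection $P$ onto $K$ with $JP=PJ=P$. Finally, $(J-P)^k=J^k-P\to0$.
\end{proof}

By Lemma \ref{CM}, $T$ has a locally invariant manifold $M$ of class $C^{p+m+2}$ tangent to $K$. Write $M=\{\Gamma(\xi):\xi\in K\text{ near }0\}$, where $P\Gamma(\xi)=\xi$ and $\Gamma(\xi)=\xi+O(\|\xi\|^2)$. Define
\[
e(z)=z-\Gamma(Pz),\qquad G(\xi)=L(\Gamma(\xi)),\qquad b(\xi)=PS\Gamma(\xi)-\xi,\qquad\delta(\xi)=\dist(\xi,PZ).
\]
So $e(z)\in\ker P$ is the deviation of $z$ from $M$, and $S\Gamma(\xi)=\Gamma(\xi+b(\xi))$. Fix $\kappa\in(\sigma^r,1)$ and a norm $\|\cdot\|_*$ on $\ker P$ in which $J^r$ has norm less than $\kappa$.

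\begin{lemma}\label{Lgeo}
Suppose that Assumptions \ref{A1} and \ref{A2} hold. The following assertions are true near $0$.

{\rm(i)} $\|e(Sz)\|_*\le\kappa\|e(z)\|_*$, $\ \|e(z)\|\le C\|Sz-z\|$, and
\begin{equation}\label{move}
Sz-z=b(Pz)+(J^r-\Id)e(z)+O\big(\|z\|\,(\|b(Pz)\|+\|e(z)\|)\big).
\end{equation}

{\rm(ii)} $Z\subset M\subset\A$, $P|_R$ is a local diffeomorphism onto $K$, and $\|e(z)\|\le C\dist(z,Z)^{p/2}$ on $R$. Moreover,
\begin{equation}\label{reduced}
G\asymp\delta^p,\quad\|\nabla G\|\asymp\|b\|\asymp\delta^{p-1},\quad\|\nabla^2G\|+\|b'\|\le C\delta^{p-2},\quad\langle\nabla G,b\rangle\le-c\|b\|^2 .
\end{equation}

{\rm(iii)} For $z\in\A$,
\begin{equation}\label{wall}
|L(z)-G(Pz)|\le C\big(\delta(Pz)^{p-1}\|e(z)\|+\|e(z)\|^2\big),\qquad L(z)\le C\big(\delta(Pz)^p+\|e(z)\|^2\big).
\end{equation}
For every $z$,
\begin{equation}\label{EB}
L(Sz)\le C\|Sz-z\|^{p/(p-1)} .
\end{equation}
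\end{lemma}

\begin{proof}
(i) We have $Sz-S\Gamma(Pz)=J^re(z)+O(\|z\|\|e(z)\|)$. Together with $S\Gamma(\xi)-\Gamma(\xi)=b(\xi)+O(\|\xi\|\|b(\xi)\|)$ this gives \eqref{move}. Since $e$ vanishes at $S\Gamma(Pz)$ and $e'(0)=\Id-P$, we also have $e(Sz)=J^re(z)+O(\|z\|\|e(z)\|)$, which proves the contraction. It follows that $(1-\kappa)\|e(z)\|_*\le\|e(z)-e(Sz)\|_*\le C\|Sz-z\|$.

(ii) Because $J=\Id$ on $K$, the map $T|_M$ is a local diffeomorphism of $M$. So $M$ lies in the range of $T$, and hence in $\A$. For $z\in R$, part (i) and \eqref{dec1} give
\[
\|e(z)\|^2\le CL(z)\le C\dist(z,Z)^p .
\]
Therefore $Z\subset M$, and the $d$-dimensional manifold $R$ is tangent to $K$. Thus $P|_R$ and $P|_M$ are local diffeomorphisms onto $K$, $PZ$ is a smooth manifold, and $\dist(z,Z)\asymp\delta(Pz)$ on $R\cup M$. Assumption \ref{A2} now gives $G\ge c\delta^p$. By \eqref{dec2}, $\|\grad L\|^2\le CL$, so $\sqrt L$ is Lipschitz on $\A$. Hence $\sqrt{G(Pz)}\le\sqrt{L(z)}+C\|e(z)\|$ for $z\in R$, and $G\le C\delta^p$.

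All derivatives of $G$ of order less than $p$ therefore vanish on $PZ$. This gives the upper bounds for $\nabla G$ and $\nabla^2G$. In smooth coordinates $(\xi',\xi'')$ in which $PZ=\{\xi'=0\}$, Taylor's formula gives $\langle\nabla_{\xi'}G,\xi'\rangle=pG+O(\|\xi'\|^{p+1})$. So $\|\nabla G\|\ge c\delta^{p-1}$.

Apply \eqref{dec1} and \eqref{dec2} at $z=\Gamma(\xi)$. Since $\nabla^2G(0)=0$,
\[
c\big(\|b(\xi)\|^2+\|\grad L(z)\|^2\big)\le G(\xi)-G(\xi+b(\xi))=-\langle\nabla G(\xi),b(\xi)\rangle+o(\|b(\xi)\|^2).
\]
As $\|\nabla G(\xi)\|\le C\|\grad L(z)\|$, this proves the last inequality in \eqref{reduced} and
\begin{equation}\label{gradM}
\|b(\xi)\|\asymp\|\nabla G(\xi)\|\asymp\|\grad L(\Gamma(\xi))\| .
\end{equation}
In particular, the derivatives of $b$ of order less than $p-1$ vanish on $PZ$, so $\|b'\|\le C\delta^{p-2}$.

(iii) Expand $L|_\A$ at $\Gamma(Pz)$ and use \eqref{gradM}. This gives the first inequality in \eqref{wall}, and the second follows from it. By (i) and (ii), $\delta(Pz)^{p-1}+\|e(z)\|\le C\|Sz-z\|$. Hence $L(z)\le C\|Sz-z\|^{p/(p-1)}$ on $\A$. Applying this at $Sz$ and using that $S$ is Lipschitz gives \eqref{EB}.
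\end{proof}

\begin{remark}\label{Rclassical}
For any coefficients, \eqref{dec1} and \eqref{EB} give $L(z_k)-L(z_{k+1})\ge cL(z_{k+1})^{2-2/p}$ as long as the points $\hat z_k$ stay near $0$. The usual argument \cite{AB} then yields $L(z_k)=O(k^{-p/(p-2)})$. This is \eqref{classical} with $\theta=1/p$, and also \eqref{new} with $q=1$.
\end{remark}

\subsection{Convergence analysis}

Throughout this subsection Assumptions \ref{A1} and \ref{A2} hold, we are in case (A) or (B), and
\begin{equation}\label{r}
\sigma^r<\kappa:=\frac1{8\Lambda}.
\end{equation}
Condition \eqref{r} is true for all large $r$, and for $r=1$ if $\sigma$ is small.

The idea is as follows. A step of length $h$ along a ravine of slope $\epsilon$ gains about $\epsilon h$. Extrapolation of order $m$ misses the ravine by $O(h^{m+1})$, which costs $O(h^{q+1})$. So the test should allow $h\asymp\epsilon^{1/q}$. We must show that the deviations do not accumulate and, when $d\ge2$, that the path does not bend sideways inside the ravine.

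Given a unit vector $a$, put $t(z)=\langle a,z\rangle$ and let $v(z)$ be the orthogonal projection of $Pz$ onto $\{\xi\in K:\xi\perp Pa\}$. The linear map $v$ vanishes on $a$ and on $\ker P$. If $d=1$ and $Pa\ne0$, then $v=0$. For a polynomial $V$ of degree at most $m$, put $[V]=\max_{|t|\le1}\|V'(t)\|$.

\begin{lemma}[One inertial step]\label{Lstep}
There are $\eta_0,C_1>0$ with the following property. Let $z_{k-m},\dots,z_k\in\A$ be $(a,h)$-spaced and let $u_k$ be their extrapolation of order $j$. Let $V$ be the polynomial of degree at most $j$ with $V(t(z_{k-l}))=v(z_{k-l})$ for $0\le l\le j$. Suppose that, for some $\epsilon,\mu>0$ and $0<\eta\le\eta_0$,
\begin{gather}
\|z_k\|\le\eta,\qquad\|b(Pz_k)-\epsilon a\|\le\eta\epsilon,\qquad\epsilon/2\le h\le\eta\,\delta(Pz_k),\qquad[V]\le\eta,\label{H1}\\
h^{j+1}\le\mu\le2h^2,\qquad\mu^s\le\eta\epsilon h,\qquad\max_{0\le l\le j}\|e(z_{k-l})\|_*\le2\kappa C_1\mu .\label{H2}
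\end{gather}
Then $L(z_k)-L(u_k)\asymp\epsilon h$. In particular $u_k$ is accepted, and $z_{k+1}=Su_k$ satisfies
\begin{gather}
\langle a,z_{k+1}-z_k\rangle\ge h/2,\qquad\|z_{k+1}-z_k\|\le4h,\qquad\|e(z_{k+1})\|_*\le\kappa C_1\mu,\label{C1}\\
\|v(z_{k+1})-V(t(z_{k+1}))\|\le C\eta(\epsilon+\mu).\label{C2}
\end{gather}
The constants do not depend on $\eta$ or $a$.
\end{lemma}

\begin{proof}
Since $b$ takes values in $K$, \eqref{H1} gives $a-Pa=O(\eta)$. It also gives $h=O(\eta^2)$ and, by \eqref{reduced}, $\epsilon\asymp\delta(Pz_k)^{p-1}$. The points $z_{k-l}$ and $u_k$ are within $O(h)$ of $z_k$, so their norms are $O(\eta)$.

The map $z\mapsto(t(z),v(z),e(z))$ has derivative $z\mapsto(t(z),v(z),z-Pz)$ at $0$. The inverse of this derivative is
\[
(t,v,e)\mapsto\frac{t-\langle a,v+e\rangle}{\langle a,Pa\rangle}\,Pa+v+e .
\]
Hence the map has a local inverse $\Psi$ on a ball of fixed radius, with $C^{m+1}$ bounds independent of $a$. Moreover $\partial_t\Psi(0)=a+O(\eta)$ and $(\Id-P)\partial_e\Psi(0)=\Id$.

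Put $\gamma(t)=\Psi(t,V(t),0)$ for $|t-t_k|\le8mh$. Since $[V]\le\eta$, the derivative $\gamma^{(j+1)}$ is bounded by a constant. Lemma \ref{newton}(i) gives
\[
\sum_l\lambda_l\gamma(t_{k-l})=\gamma(t_k+h)+O(h^{j+1}).
\]
By linearity, $t(u_k)=t_k+h$ and $v(u_k)=V(t_k+h)$. So each $z\in\{z_{k-j},\dots,z_k,u_k\}$ satisfies
\[
z=\gamma(t(z))+\partial_e\Psi(0)e(z)+O(\eta\|e(z)\|).
\]
Insert these expansions in $u_k=\sum_l\lambda_lz_{k-l}$ and apply $\Id-P$. We obtain
\[
e(u_k)=\sum_l\lambda_le(z_{k-l})+O\Big(h^{j+1}+\eta\|e(u_k)\|+\eta\max_l\|e(z_{k-l})\|\Big).
\]
For small $\eta_0$ this gives
\[
\|e(u_k)\|_*\le2\Lambda\max_l\|e(z_{k-l})\|_*+C_0h^{j+1}
\]
with a constant $C_0$. We have not yet used \eqref{H2}, so we may define $C_1=2C_0$. As $4\Lambda\kappa=1/2$, condition \eqref{H2} now yields $\|e(u_k)\|_*\le C_1\mu$. The last inequality in \eqref{C1} follows from Lemma \ref{Lgeo}(i).

Since $\mu\le2h^2=O(\eta h)$, the coordinates of $u_k$ and $z_k$ differ by $(h,0,0)+O(\eta h)$. Thus
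\begin{equation}\label{ustep}
u_k-z_k=ha+O(\eta h).
\end{equation}
By \eqref{reduced} and \eqref{H1}, $-\langle\nabla G(Pz_k),Pa\rangle\asymp\epsilon$, and both $\nabla G$ and $b$ vary by $O(\eta\epsilon)$ on the segment from $Pz_k$ to $Pu_k$. Therefore $G(Pz_k)-G(Pu_k)\asymp\epsilon h$. For $z\in\{z_k,u_k\}$ we have
\[
|L(z)-G(Pz)|\le C(\epsilon\mu+\mu^s)\le C\eta\epsilon h .
\]
In case (A) this follows from \eqref{wall}, because $u_k\in\A$. In case (B) it follows from the Lipschitz continuity of $L$. Hence $L(z_k)-L(u_k)\asymp\epsilon h$ if $\eta_0$ is small.

Finally, \eqref{move} gives
\begin{equation}\label{zstep}
z_{k+1}-u_k=\epsilon a+(J^r-\Id)e(u_k)+O(\eta(\epsilon+\mu)).
\end{equation}
Together with \eqref{ustep}, this shows that $z_{k+1}-z_k=(h+\epsilon)a+O(\eta h)$, which completes \eqref{C1}. The map $v$ annihilates the first two terms on the right of \eqref{zstep}. Also $v(u_k)=V(t(u_k))$, $[V]\le\eta$ and $|t(z_{k+1})-t(u_k)|\le C(\epsilon+\mu)$. This proves \eqref{C2}.
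\end{proof}

In the next two lemmas we consider a completed descent phase and renumber the iterates so that its last point is $z_0$. We put $\delta_0=\delta(Pz_0)$.

\begin{lemma}[Descent phase]\label{Ldescent}
For every $\eta>0$ there is a neighborhood $U$ of $0$ with the following property. If all points of the phase, including its starting point, lie in $U$, then
\begin{equation}\label{sizes}
N\asymp\log(1/\epsilon),\qquad\epsilon\asymp\delta_0^{p-1},\qquad L(z_0)\asymp\delta_0^p,\qquad\|b(Pz_0)-\epsilon a\|\le\eta\epsilon,
\end{equation}
with constants independent of $\eta$. Moreover, $z_l\in\A$ and $\|e(z_l)\|_*\le\kappa C_1\epsilon^{m+1}$ for $-m\le l\le0$, and the first two inequalities in \eqref{C1} hold with $h=\epsilon$ for $-m\le k<0$.
\end{lemma}

\begin{proof}
The number $\epsilon$ is small when $U$ is small, and $\epsilon\ge2^{-N}$. If $N>m+1$, then $\epsilon\le C\|z_{-1}-z_{-2}\|\le C2^{-N}$, because $S$ is Lipschitz and the phase did not stop earlier. So $N\asymp\log(1/\epsilon)$.

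Let $-m\le l\le0$. Then $z_l$ is in the range of $S$, hence in $\A$. Since $\kappa\le2^{-m-2}$,
\[
\|e(z_l)\|_*\le C\kappa^{N-m}\le C\epsilon^{m+2}.
\]
This gives the bound on the deviations. By \eqref{move},
\begin{equation}\label{plain}
z_{l+1}-z_l=b(Pz_l)+o(\|b(Pz_l)\|)+O(\epsilon^3)\qquad(-m\le l<0),
\end{equation}
where $o(\cdot)$ refers to shrinking $U$. Put $\delta'=\delta(Pz_{-m})$. Induction on $l$ shows that these $m$ steps have length $O((\delta')^{p-1}+\epsilon^3)$. The last has length $\epsilon$, so $\epsilon\le C(\delta')^{p-1}$. Thus $z_{-m},\dots,z_0$ are within $O((\delta')^{p-1})$ of each other. By \eqref{reduced}, $\delta_0\asymp\delta'$ and the vectors $b(Pz_l)$ agree up to a relative error $o(1)$. By \eqref{plain}, these vectors and the $m$ steps all equal $\epsilon a+o(\epsilon)$. The remaining assertions follow from this, \eqref{reduced} and \eqref{wall}.
\end{proof}

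\begin{lemma}[Inertial phase]\label{Lphase}
There is a neighborhood $U$ of $0$ such that, if a completed descent phase of Algorithm \ref{alg2} lies in $U$, then the following inertial phase decreases $L$ by at least
\[
c\,\epsilon\min\{\delta_0,\ N\epsilon^{1/q}\}.
\]
\end{lemma}

\begin{proof}
We first choose a small $\eta>0$, and then choose $U$ small in terms of $\eta$. Put $\bar h=\epsilon^{1/q}/N$. Since $q\ge2$, \eqref{sizes} gives $\epsilon\le\bar h\le1$. Let $h_k=\epsilon$ for $k\le0$ and $h_{k+1}=\min\{2h_k,h_k+\bar h\}$ for $k\ge0$. Let $j_k$ be the order prescribed for $h_k$. Let $k_*$ be the first index $k\ge0$ with
\begin{equation}\label{stop}
h_k^q>\eta\epsilon\qquad\text{or}\qquad h_0+\dots+h_k>\eta\delta_0 .
\end{equation}
Then $k_*\ge1$. Also $k_*\le2N$, because $2^N\epsilon\ge1$ implies $h_N\ge\bar h$ and hence $h_{2N}>N\bar h=\epsilon^{1/q}$.

We show by induction that Lemma \ref{Lstep} applies at every step $k<k_*$. Put
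\[
\mu_k=h_k^{m+1}+\min\{h_k^2,\epsilon\}\ \text{ in case (A)},\qquad\mu_k=h_k^{m+1}\ \text{ in case (B)}.
\]
This sequence is nondecreasing. If $j_k<m$, then $h_k^{j_k+1}<\epsilon$. So for $k<k_*$,
\[
h_k^{j_k+1}\le\mu_k\le2h_k^2,\qquad\mu_k^s\le2h_k^{q+1}+2\epsilon h_k^2\le4\eta\epsilon h_k .
\]

Suppose that the lemma applied at the steps $0,\dots,k-1$. By \eqref{C1} and Lemma \ref{Ldescent}, the points $z_{k-m},\dots,z_k$ are $(a,h_k)$-spaced and their deviations are at most $\kappa C_1\mu_k$. Also $\|z_k-z_0\|\le4\eta\delta_0$. Hence $\delta(Pz_k)\ge\delta_0/2$ and, by \eqref{reduced} and \eqref{sizes}, $\|b(Pz_k)-\epsilon a\|\le C\eta\epsilon$. Let $V_k$ be the polynomial $V$ at step $k$. Then \eqref{H1} and \eqref{H2} hold with $\eta$ replaced by
\[
\eta_k=C_2\eta+[V_k],
\]
where $C_2$ does not depend on $\eta$. It remains to show that $\eta_k\le\eta_0$. In case (B) we have $V_k=0$, so it suffices to take $\eta$ small.

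In case (A), $j_0=1$ and $v(z_0)-v(z_{-1})=\epsilon v(a)=0$, so $[V_0]=0$. Let $0\le i<k$. Then $j_{i+1}\in\{j_i,j_i+1\}$, since a larger increase would force $(2h_i)^{j_i+2}\ge\epsilon>h_i^{j_i+1}$, which is impossible for small $h_i$. Comparing the interpolation conditions, we find
\[
V_{i+1}(t)-V_i(t)=\big(v(z_{i+1})-V_i(t_{i+1})\big)\prod_{l=0}^{j_{i+1}-1}\frac{t-t_{i-l}}{t_{i+1}-t_{i-l}} .
\]
Each denominator is at least $h_i/2\ge h_{i+1}/4$. By \eqref{C2} and $\epsilon+\mu_i\le2\epsilon+h_{i+1}^{m+1}$,
\begin{equation}\label{gronwall}
\eta_{i+1}\le\eta_i\Big(1+C\big(\epsilon h_{i+1}^{-j_{i+1}}+h_{i+1}\big)\Big).
\end{equation}
We have $\sum_{0\le i<k_*}h_i\le1$. Next consider the terms $\epsilon h_i^{-j_i}$ for $0\le i<k_*$. Each is at most one, by the choice of the order. If $h_i\le\bar h$, then $h_i=2^i\epsilon$. For each value of $j_i$ these terms form part of a geometric progression, so together they contribute at most $2m$. The terms with $h_i>\bar h$ contribute at most
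\[
2N\epsilon\bar h^{-m}=2N^{m+1}\epsilon^{1-m/q}\le1,
\]
because $q>m$ and $N\asymp\log(1/\epsilon)$. Therefore \eqref{gronwall} gives $\eta_k\le C_3\eta$, with $C_3$ independent of $\eta$. Taking $\eta\le\eta_0/C_3$ completes the induction.

So the first $k_*$ steps are carried out and accepted. They decrease $L$ by at least $c\epsilon\Sigma$, where $\Sigma=h_0+\dots+h_{k_*-1}$. If the second condition in \eqref{stop} holds at $k_*$, then $\Sigma\ge\eta\delta_0/3$. If the first holds, then $h_{k_*-1}\ge(\eta\epsilon)^{1/q}/2$. Summing the inequalities $h_0^2\le2\bar hh_0$ and $h_i^2-h_{i-1}^2\le2\bar hh_i$, we then get $\Sigma\ge h_{k_*-1}^2/(2\bar h)\ge cN\epsilon^{1/q}$.
\end{proof}

We return to the original numbering of the iterates and prove the upper bounds.

\begin{theorem}\label{thm1}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, that case (A) or (B) applies, and that $r$ satisfies \eqref{r}. If $\|z_0-z^*\|$ and $L(z_0)-L^*$ are small enough, then the sequence generated by Algorithm \ref{alg2} has finite length and converges to a point of $Z$. For $k\ge1$ the following assertions hold.

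{\rm(i)} If $p>q+1$, then $L(z_k)-L^*\le Ck^{-pq/(p-q-1)}$.

{\rm(ii)} If $p\le q+1$, then $L(z_k)-L^*\le Ce^{-c\sqrt k}$.
\end{theorem}

\begin{proof}
Let $U$ be a ball around $0$ in which the preceding lemmas apply, and assume $L(z_0)\le1$. We first bound the length of the path $z_0,\hat z_0,z_1,\hat z_1,\dots$ up to its first exit from $U$. If $\hat z_k\in U$, then
\begin{equation}\label{len1}
\|z_{k+1}-\hat z_k\|\le C\big(L(\hat z_k)^{1/p}-L(z_{k+1})^{1/p}\big).
\end{equation}
Indeed, if $L(z_{k+1})\le L(\hat z_k)/2$, this follows from $\|z_{k+1}-\hat z_k\|\le CL(\hat z_k)^{1/2}$. Otherwise \eqref{EB} gives $\|z_{k+1}-\hat z_k\|\ge cL(\hat z_k)^{1-1/p}$, and \eqref{len1} follows from \eqref{dec1} and the concavity of $t^{1/p}$.

Consider a cycle whose descent phase is completed inside $U$. Let $E$ and $E'$ be the values of $L$ at the beginning and at the end of its inertial phase. Put $\chi=(p-q-1)/(pq)$. By \eqref{sizes}, $\epsilon\asymp E^{1-1/p}$, $\delta_0\asymp E^{1/p}$ and $N\asymp\log(1/E)$. Thus Lemma \ref{Lphase} gives
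\begin{equation}\label{cycle}
E-E'\ge cE\min\{1,\ NE^\chi\}.
\end{equation}
In this phase $h\le3\epsilon^{1/q}$. By \eqref{Lambda}, the lengths $\|\hat z_k-z_k\|$ in the phase add up to at most
\[
CN\epsilon^{1/q}\asymp NE^{1/p+\chi}.
\]
Let $\beta=\min\{1/p,1/(2q)\}$. Since $1/p+\chi=(1-1/p)/q>\beta$, this sum is at most $CE^\beta\min\{1,NE^\chi\}$. If the cycle is completed inside $U$, then by \eqref{cycle} the sum is at most $C(E^\beta-(E')^\beta)$. Together with \eqref{len1}, these bounds show that the path has length at most $CL(z_0)^\beta$ up to and including its first exit. If $\|z_0\|$ and $L(z_0)$ are small, there is no exit, and the whole path has finite length.

Now fix $\tau\in(0,1/2)$ and count the indices $k$ with $L(z_k)>\tau$. A cycle with $2^{-i-1}<E\le2^{-i}$ has $N\asymp i$ and contains at most $3N$ iterations. By \eqref{cycle} there are at most $C(1+2^{i\chi}/i)$ such cycles. Hence the cycles with $E>\tau$ contain at most
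\[
C\sum_{1\le i\le\log_2(1/\tau)}\big(i+2^{i\chi}\big)
\]
iterations in total. The next descent phase either ends with $L\le\tau$ or never ends. If it is still running after $n\ge m+1$ iterations, its last step is shorter than $2^{-n}$, and \eqref{EB} gives $L\le C2^{-n}$. So it adds at most $C\log(1/\tau)$ indices.

The count is therefore at most $C\tau^{-\chi}$ if $\chi>0$, and at most $C\log^2(1/\tau)$ if $\chi\le0$. Since $L(z_k)$ is nonincreasing, (i) and (ii) follow. The limit lies in $Z$ by Assumption \ref{A2}.
\end{proof}

\begin{theorem}\label{thm2}
In addition to the hypotheses of Theorem \ref{thm1}, suppose that $d=1$ and $p\le q+1$. Let $\rho>0$ be small enough, and let $\|z_0-z^*\|$ and $L(z_0)-L^*$ be small enough in terms of $\rho$. Then Algorithm \ref{alg3} gives $L(z_k)\to L^*$ and $z_k\to z^*$ R-linearly.
\end{theorem}

\begin{proof}
Here $Z=\{0\}$. By \eqref{len1} the first descent phase stays near $0$. If it never ends, then $L(z_k)\le C2^{-k}$ by \eqref{EB}. Otherwise renumber as in Lemma \ref{Ldescent}, let $h_k$ be the value of $h$ at step $k$, and put
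\[
\delta_k=\|Pz_k\|,\qquad\epsilon_k=\|b(Pz_k)\|,\qquad\mu_k=h_k^{m+1},\qquad\zeta_k=h_k/\delta_k,\qquad\bar\rho=\rho^{1/(p-1)} .
\]

Suppose that Lemma \ref{Lstep} applies at step $k$ with $(\eta,\epsilon,\mu)=(\eta_0,\epsilon_k,\mu_k)$. Then $L(z_k)-L(u_k)\asymp\delta_k^{p-1}h_k$. So there are constants $c_4<C_4$, independent of $\rho$, such that $h$ is doubled if $\zeta_k\le c_4\bar\rho$ and reduced if $\zeta_k\ge C_4\bar\rho$. Moreover $\|Pz_{k+1}-Pz_k\|\le C\zeta_k\delta_k$. By \eqref{reduced}, both $\delta_{k+1}/\delta_k$ and $\epsilon_{k+1}/\epsilon_k$ equal $1+O(\zeta_k)$.

We prove by induction that the lemma applies at every step, and that
\begin{equation}\label{inv}
\zeta_k\le3C_4\bar\rho,\qquad\epsilon_k\le2h_k,\qquad Pz_k\text{ is a positive multiple of }Pz_0 .
\end{equation}
For $k=0$, \eqref{inv} follows from Lemma \ref{Ldescent}. Assume that \eqref{inv} holds at $k$ and that the lemma applied at all earlier steps. Monotonicity and Assumption \ref{A2} keep $\|z_k\|\le CL(z_0)^{1/p}$. The function $b$ has a constant direction on the half-line through $Pz_0$, so Lemma \ref{Ldescent} gives $\|b(Pz_k)-\epsilon_ka\|\le\eta_0\epsilon_k$. As $V=0$, condition \eqref{H1} holds for small $\rho$.

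Put $h_l=h_0$ and $\mu_l=\mu_0$ for $l<0$. By the choice of $\omega$, we have $2^{l-k}h_k\le h_l\le2h_k$ and $\mu_l\le2\mu_k$ for $k-m-1\le l\le k$. So \eqref{C1} and Lemma \ref{Ldescent} give the spacing condition and the bound on the deviations in \eqref{H2}. Also
\[
\mu_k^s=h_k^{q+1}\le h_k^p\le C\zeta_k^{p-1}\epsilon_kh_k\le\eta_0\epsilon_kh_k .
\]
Thus the lemma applies at step $k$.

For small $\rho$, the point $Pz_{k+1}$ stays on the same half-line. If $h$ is doubled, then $\frac32\zeta_k\le\zeta_{k+1}\le3\zeta_k\le3C_4\bar\rho$ and $\epsilon_{k+1}\le2\epsilon_k\le2h_{k+1}$. If $h$ is reduced, then $c_4\bar\rho/2\le\zeta_k/2\le\zeta_{k+1}\le\zeta_k$, and hence $\epsilon_{k+1}\le C\delta_{k+1}^{p-1}\le h_{k+1}$ near $0$. This proves \eqref{inv} at $k+1$.

The same two alternatives show that $\zeta_k\ge c_4\bar\rho/2$ for all large $k$. By \eqref{wall}, $L(z_k)\le C(\delta_k^p+\mu_k^2)\le C\delta_k^p$. Therefore $L(z_k)-L(z_{k+1})\ge c\zeta_k\delta_k^p\ge c\bar\rho L(z_k)$ for all large $k$. The assertion about $z_k$ follows from Assumption \ref{A2}.
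\end{proof}

\subsection{Lower bounds}

We now drop condition \eqref{r}. A curve is called \emph{$m$-twisted} at a point if the first $m+1$ derivatives of a regular parametrization are linearly independent there. This does not depend on the parametrization, and it is the generic behavior of a curve in dimension at least $m+1$. We also allow a memory longer than $m$.

\begin{theorem}\label{thm3}
Suppose that Assumptions \ref{A1} and \ref{A2} hold with $d=1$. Run Algorithm \ref{alg1} with $W$ inertial steps, any $r\ge1$, and arbitrary coefficients with $|\alpha_{k,j}|\le A$. Consider the following situations.
\begin{itemize}
\item[\rm(a)] $R$ is $m$-twisted at $z^*$, and in each $u_k$ at most $m+1$ of the points $z_{k-W},\dots,z_k$ have nonzero weight, which is automatic if $W=m$. Put $q=2m+1$.
\item[\rm(b)] The conditions of {\rm(a)} hold and $\A=R$. Put $q=m$.
\item[\rm(c)] $\sum_j|\alpha_{k,j}|\le\bar\alpha$ for all $k$, where $0<\bar\alpha<1$. Put $q=1$.
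\item[\rm(d)] $\A=R$ is $1$-twisted at $z^*$, $z_0\in R$, and all $\alpha_{k,j}\ge0$. Put $q=1$.
\end{itemize}
Assume $p>q+1$ and let $B>0$. There are $c>0$ and a neighborhood of $z^*$, which depend on the coefficients only through $A$ and $\bar\alpha$, with the following property. If $z_0\ne z^*$ lies in this neighborhood and $L(z_0)-L^*\le B\|z_0-z^*\|^p$, then
\[
L(z_k)-L^*\ge c\min\big\{\|z_0-z^*\|^p,\ k^{-pq/(p-q-1)}\big\}\qquad(k\ge1).
\]
\end{theorem}

\begin{proof}
Put $E_k=L(z_k)$, $\Delta_k=E_k-E_{k+1}$ and $\Delta_{-1}=E_0$. Since $Z=\{0\}$ and the coefficients are bounded, induction with Assumption \ref{A2} gives $\|z_k\|+\|u_k\|\le CE_0^{1/p}\le C\|z_0\|$. So all points stay near $0$. The monotonicity test gives $L(\hat z_k)-L(z_{k+1})\le\Delta_k$.

Let $s=2$ in (a) and (c), and $s=1$ in (b) and (d). In the last two situations $M=\A$, so $\|e(z)\|\le C\dist(z,\A)$. Hence \eqref{dec1} and Lemma \ref{Lgeo}(i) give
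\begin{equation}\label{pay}
\|z_{k+1}-\hat z_k\|^2+\|e(\hat z_k)\|^s+\|e(z_{k+1})\|^s\le C\Delta_k,\qquad\|e(z_0)\|^s\le C\Delta_{-1}.
\end{equation}
Identify $K$ with $\R$ and put $\xi_k=Pz_k$ and $\hat\xi_k=P\hat z_k$. Since $e(z_0)=O(\|z_0\|^{p/2})$, we have $|\xi_0|\asymp\|z_0\|$. Orient $K$ so that $\xi_0>0$, and put $\tau_k=\min_{i\le k}\xi_i$.

\emph{Step 1: progress requires a decrease of $L$.} We claim that there is $\vartheta\in(0,1)$ such that, whenever $\tau_k>0$,
\begin{equation}\label{key}
\tau_k-\tau_{k+1}\le CY_k,\qquad Y_k:=\sum_{i=-1}^k\vartheta^{k-i}\Delta_i^{1/(q+1)} .
\end{equation}
By \eqref{pay}, $|\xi_{k+1}-\hat\xi_k|\le C\Delta_k^{1/2}\le CY_k$. So it suffices to bound $\tau_k-\hat\xi_k$ when this number is positive.

In (a), Lemma \ref{Lgeo}(ii) shows that the parametrizations of $R$ and $M$ over $K$ differ by $O(|\xi|^{p/2})$, and $p/2>m+1$. In (b) they coincide. So in both situations $M$ is $m$-twisted. Whether or not $u_k$ is accepted, we can write $\hat z_k=\sum_{l=0}^m\lambda_lz_{i_l}$, with bounded weights of sum one and indices $\max\{0,k-W\}\le i_l\le k$, possibly repeated. Then
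\[
\Gamma(\hat\xi_k)-\sum_l\lambda_l\Gamma(\xi_{i_l})=\sum_l\lambda_le(z_{i_l})-e(\hat z_k).
\]
If $\hat\xi_k<\tau_k$, Lemma \ref{newton}(ii) and \eqref{pay} give
\[
(\tau_k-\hat\xi_k)^{m+1}\le\prod_{l=0}^m|\hat\xi_k-\xi_{i_l}|\le C\max_{\max\{-1,k-W-1\}\le i\le k}\Delta_i^{1/s}.
\]
As $s(m+1)=q+1$, this proves \eqref{key} with $\vartheta=1/2$.

In (c),
\[
\|z_{k+1}-z_k\|\le\bar\alpha\max_{1\le j\le W}\|z_{k-j+1}-z_{k-j}\|+C\Delta_k^{1/2}.
\]
With $\vartheta=\bar\alpha^{1/W}$, induction gives $\|z_{k+1}-z_k\|\le CY_k$, which implies \eqref{key}.

In (d) all iterates lie on $M$, and $G$ is strictly increasing for $\xi>0$. So $\xi_0\ge\dots\ge\xi_k=\tau_k$. Let $w$ be the component of $\Gamma''(\xi_k)$ orthogonal to $\Gamma'(\xi_k)$, and put $\varphi(\xi)=\langle w,\Gamma(\xi)-z_k\rangle$. Then $\varphi(\xi_k)=\varphi'(\xi_k)=0$ and $\varphi''\ge c$ near $0$. Hence $\langle w,z_{i+1}-z_i\rangle\le0$ for $i<k$. The coefficients are nonnegative, so
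\[
0\ge\langle w,\hat z_k-z_k\rangle=\varphi(\hat\xi_k)+\langle w,e(\hat z_k)\rangle\ge c(\hat\xi_k-\tau_k)^2-C\Delta_k .
\]
This proves \eqref{key} with $\vartheta=1/2$.

\emph{Step 2: the value $E_k$ stays of order $\tau_k^p$.} By \eqref{wall} and \eqref{pay}, $E_{k+1}\le C(|\xi_{k+1}|^p+E_k-E_{k+1})$. Thus, for some $\vartheta_1\in(0,1)$,
\begin{equation}\label{relax}
E_{k+1}\le\vartheta_1\big(|\xi_{k+1}|^p+E_k\big).
\end{equation}
Choose $\eta\in(0,1/3]$ so that $\varrho=(1-\eta)^{-p}$ satisfies $\vartheta\varrho<1$ and $\vartheta_1\varrho<1$. Then choose $B'$, independent of $z_0$, with $E_0\le B'\xi_0^p$ and $\vartheta_1(1+\varrho B')\le B'$. We show that, for small $\|z_0\|$ and all $k$,
\begin{equation}\label{budget}
E_k\le B'\tau_k^p,\qquad Y_k\le C\tau_k^{p/(q+1)},\qquad\tau_{k+1}\ge(1-\eta)\tau_k>0 .
\end{equation}
Suppose that the first inequality holds up to $k$ and the third up to $k-1$. Then $\Delta_i\le B'\varrho^{k-i}\tau_k^p$ for $-1\le i\le k$. Since $\vartheta\varrho<1$, the second inequality follows at $k$. The third then follows from \eqref{key}, because $p>q+1$ and $\tau_k\le\xi_0$ is small. If $\tau_{k+1}=\tau_k$, the first inequality holds at $k+1$ by monotonicity. Otherwise $\xi_{k+1}=\tau_{k+1}$, and \eqref{relax} gives $E_{k+1}\le\vartheta_1(1+\varrho B')\tau_{k+1}^p\le B'\tau_{k+1}^p$.

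\emph{Step 3: counting the iterations.} Suppose that $\tau_k<\tau_0/2$. Let $l<k$ be the last index with $\tau_l\ge2\tau_k$. By \eqref{budget}, $\tau_l\le3\tau_k$. Sum \eqref{key} from $l$ to $k-1$ and use H\"older's inequality and \eqref{budget}:
\[
\tau_k\le\tau_l-\tau_k\le CY_l+C\sum_{i=l+1}^{k-1}\Delta_i^{1/(q+1)}\le CY_l+Ck^{q/(q+1)}E_l^{1/(q+1)}\le Ck^{q/(q+1)}\tau_k^{p/(q+1)} .
\]
Thus $\tau_k\ge\min\{\tau_0/2,\ ck^{-q/(p-q-1)}\}$ for every $k\ge1$. Since $E_k\ge c\|z_k\|^p\ge c\tau_k^p$, the theorem follows.
\end{proof}

\begin{remark}
Situations (a) and (b) match Theorem \ref{thm1}(i) up to a constant factor. For $m=1$, situation (b) matches Remark \ref{Rclassical}. Situation (c) contains all coefficients covered by the convergence theorem of \cite{GZ}, including those of its adaptive rule. The experiments in \cite{GZ} also use two equal coefficients tending to one. Then $u_k=z_k+\alpha_{k,1}(z_k-z_{k-2})$ involves only two points, so (a) applies with $m=1$ and $W=2$. In situation (d), negative coefficients are necessary for any gain in order, however long the fixed memory is.
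\end{remark}

\section{Examples}\label{s4}

In both examples $f=g=0$, $Q=L$, $\phi_i=\frac\varsigma2\|\cdot\|^2$ with $\varsigma>0$, and $r=1$. The method is therefore exactly \eqref{scheme}. The number $p\ge4$ is even, and the origin is the only global minimizer. All rates below follow from Section \ref{s3}; they are not numerical observations.

\subsection{A polynomial ravine}

Let $x\in\R$, $y\in\R^n$ and
\begin{equation}\label{ex1}
L(x,y)=x^p+\sum_{i=1}^n\big(y_i-x^{i+1}\big)^2 .
\end{equation}
Here $\A=\R^{n+1}$ and $d=1$. The ravine is the moment curve $R=\{(x,x^2,\dots,x^{n+1})\}$, which is $m$-twisted for every $m\le n$. Linearizing \eqref{sweep} at the origin gives $J=\operatorname{diag}\big(1,\frac{\varsigma}{2+\varsigma}\Id\big)$. Hence \eqref{r} holds with $r=1$ if $\varsigma\le1/(4\Lambda)$. Theorems \ref{thm2} and \ref{thm3}(a) give the following separation.

\begin{corollary}
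Let $m\ge1$, and take $n=m$ and $p=2m+4$ in \eqref{ex1}. Let $\varsigma$ and then $\rho$ be small enough, and let $A>0$. For every $z_0\in R\setminus\{0\}$ close enough to $0$, the following assertions hold.

{\rm(i)} Every sequence generated by \eqref{scheme} with $m$ inertial steps and $|\alpha_{k,j}|\le A$ satisfies $L(z_k)\ge ck^{-(m+2)(2m+1)}$ for all large $k$.

{\rm(ii)} With $m+1$ inertial steps, Algorithm \ref{alg3} converges R-linearly.
\end{corollary}

\subsection{A nonsmooth ravine}

Let $x\in\R^{n+1}$, $y\in\R$ and
\begin{equation}\label{ex2}
L(x,y)=x_1^p+\sum_{i=2}^{n+1}\big|x_i-x_1^i\big|+|y| .
\end{equation}
The sum vanishes on the moment curve and is at least the distance to it. So the moment curve can be taken as $\A_1$, with $\A_2=\{0\}$, $R=\A$ and $d=1$. The matrix $J$ has rank one, so $\sigma=0$ and \eqref{r} holds for every $\varsigma$.

Table \ref{tab} lists the best orders of $L(z_k)$ that bounded coefficients can attain from points of $R\setminus\{0\}$ near the origin, for $n\ge2$ and small $\varsigma$.

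\begin{table}[H]
\centering
\caption{Best local order of the function values}\label{tab}
\begin{tabular}{lcccc}
\hline
Problem & No inertia, or $\sum_j|\alpha_{k,j}|\le\bar\alpha<1$ & $m=1$ & $m=2$ & $m=3$\\
\hline
\eqref{ex1}, $p=6$ & $k^{-3/2}$ & $k^{-9}$ & at least linear & at least linear\\
\eqref{ex1}, $p=8$ & $k^{-4/3}$ & $k^{-6}$ & $k^{-20}$ & at least linear\\
\eqref{ex2}, $p=4$ & $k^{-2}$ & $k^{-2}$ & $k^{-8}$ & at least linear\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{s5}

Under the monotonicity test, the number of inertial steps determines how accurately a trial point can follow a curved ravine. For growth of exact order $p$ along the ravine, bounded coefficients and a sufficiently large fixed number of sweeps per iteration, the optimal local exponent is $pq/(p-q-1)$ when $p>q+1$. Here $q=2m+1$ in case (A) and $q=m$ in case (B). When $p\le q+1$, the rate $e^{-c\sqrt k}$ is attainable, and so is a linear rate if the ravine is a curve.

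The results are local and do not cover every K{\L} function. We do not know the optimal exponents when the objective has several different growth orders along the ravine, or when a curved active manifold contains a ravine of dimension at least two. We also do not know whether one sweep per iteration suffices when $\sigma$ is close to one.

\end{document}
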